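\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Wb}{\overline W}
\newcommand{\one}{\mathbf 1}

\begin{document}

\title{\bf Sharp Equivalence of the Inferential Wasserstein GAN Objective and the Wasserstein Distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The inferential Wasserstein GAN (iWGAN) of Chen, Gao and Wang minimizes an upper bound $\Wb_1$ on the Wasserstein distance $W_1$. Their condition for this bound to be tight, like later ones for deterministic encoders, excludes every data distribution with an atom, and hence every training set. We compare the two quantities for arbitrary data and arbitrary measurable generators, assuming only that the encoder class is rich. We give a necessary and sufficient condition for equality, and we prove that $W_1\le\Wb_1\le(1+\gamma_d)W_1$ in $\R^d$, where $\gamma_d<\sqrt2$ is the mean distance between two uniform points of the unit sphere. For $d\ge2$ the constant is optimal for every data distribution with an atom, even among shallow ReLU generators. We also find the optimal constant for Wasserstein distances of every order $q\ge1$ in each Euclidean dimension, and for the $\ell_1$ norm with $q=1$, where it is $3-1/d$. For every $\ell_p$ norm and every order, the optimal dimension-free constant is $1+2^{1-1/\max\{p,p',q\}}$. Two-sided bounds for the duality gap and for the generalization error follow.
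\end{abstract}

\section{Introduction}

A latent variable generative model approximates a data distribution $P_X$ on $\R^d$ by the law $P_{G(Z)}$ of $G(Z)$. Here $G$ is a generator and $Z\sim P_Z$ is a latent variable, usually standard normal. The error is often measured by the Wasserstein distance $W_1(P_X,P_{G(Z)})$.

There are two standard ways to minimize this distance. The Wasserstein GAN \citep{arjovsky} uses its dual form and trains a $1$-Lipschitz critic $f$. The Wasserstein autoencoder \citep{tolstikhin} uses its primal form and trains an encoder $Q$. The inferential Wasserstein GAN (iWGAN) of \citet{chen} trains both. Its objective is $\Wb_1=\inf_{Q\in\mathcal Q}\sup_{f\in\mathcal F}L(G,Q,f)$, where $\mathcal F$ is the set of bounded $1$-Lipschitz functions and
\[
L(G,Q,f)=\E\|X-G(Q(X))\|+\E f(G(Q(X)))-\E f(G(Z)).
\]
The main theorem on this objective \citep[Theorem 2]{chen} states that $W_1\le\Wb_1$, with equality if some $Q\in\mathcal Q$ satisfies $Q(X)\sim P_Z$. It also bounds the duality gap from below.

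A deterministic encoder sends atoms to atoms. For normal $Z$ the equality condition therefore fails whenever $P_X$ has an atom, and in particular for the empirical distribution on which the model is trained. The theorem then gives no upper bound on $\Wb_1$. Encoding each point by a nearest point of the range of $G$ gives $\Wb_1\le3W_1$ by the triangle inequality. We know of no better general bound in the literature.

\subsection{Related work}

\noindent{\bf The iWGAN objective.} \citet{qiu} extend the theorem above to degenerate normal priors, under the same condition on the encoder. They remark that the condition is not necessary, but do not characterize equality.

\noindent{\bf Wasserstein autoencoders.} \citet{tolstikhin} and \citet{husain} relate autoencoder objectives to transport costs using stochastic encoders, which can split atoms. The closest result for deterministic encoders is Theorem 2.1 of \citet{patrini}. For atomless data and Lipschitz generators, it identifies $W_q$ with the infimum of a reconstruction error plus a latent Wasserstein penalty. It rests on the equality of the Monge and Kantorovich values for an atomless source; see \citet{pratelli}. \citet{chakraborty} prove statistical rates under the assumption that an exact encoder and generator exist.

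\noindent{\bf Distance geometry.} For a finitely supported Euclidean random vector $Y$, \citet{fekete} show that some point $y$ of the support satisfies $\E\|y-Y\|\le\sqrt2\,\E\|Y\|$. \citet{dumitrescu} lower this constant in each dimension. Both papers conjecture that the uniform law on a sphere is the worst case. We take from them the sphere example and the idea of comparing a configuration with its radial projection. Our inequality has an additional reconstruction term, on which our proof depends, and we neither use nor prove their conjecture. Measures of maximal energy and their constant potentials go back to \citet{bjorck} and \citet{alexander}. The use of interpolation to bound distances in $\ell_p$ follows \citet{wells}.

\subsection{Our Contributions}

We determine when the iWGAN objective is tight, and how far from tight it can be. First, we give an exact formula for the objective and a necessary and sufficient condition for $\Wb_1=W_1$. Second, we find the worst ratio $\Wb_1/W_1$ over generators for each data distribution. It is $1$ if the data have no atom. Otherwise it does not depend on the data: it is $1+4/\pi$ in the plane, $7/3$ in $\R^3$, and tends to $1+\sqrt2$ as $d\to\infty$. Third, we obtain optimal constants for every order $q$ and, in dimension-free form, for every $\ell_p$ norm.

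Section 2 states these results and applies them to the duality gap. Section 3 gives a two-sided generalization bound, and Section 4 lists open questions. All proofs are in the Appendix.

\section{The iWGAN Objective for Arbitrary Data}

Fix a norm $\|\cdot\|$ on $\R^d$ and an order $1\le q<\infty$. Write $\|V\|_{L^q}=(\E\|V\|^q)^{1/q}$, and let $W_q(\mu,\nu)$ be the minimum of $\|X-Y\|_{L^q}$ over couplings of $\mu$ and $\nu$. We use the existence of optimal couplings, the gluing lemma and Kantorovich--Rubinstein duality without further comment \citep{villani}.

The latent space $\mathcal Z$ is a Euclidean space with any Borel law $P_Z$, and $G:\mathcal Z\to\R^d$ is Borel. We assume that $X$ and $G(Z)$ have finite $q$th moments. For a class $\mathcal Q$ of Borel encoders, define
\begin{equation}\label{eq:obj}
\Wb_q(P_X,G)=\inf_{Q\in\mathcal Q}J(Q),\qquad
J(Q)=\|X-G(Q(X))\|_{L^q}+W_q(P_{G(Q(X))},P_{G(Z)}).
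\end{equation}
For $q=1$ and the Euclidean norm this is the iWGAN objective. We abbreviate $\Wb_q(P_X,G)$ to $\Wb_q$ and $W_q(P_X,P_{G(Z)})$ to $W_q$.

Call $\mathcal Q$ \emph{rich} if, for every Borel encoder $Q_0$ with finitely many values,
\[
\inf_{Q\in\mathcal Q}\|G(Q(X))-G(Q_0(X))\|_{L^q}=0 .
\]
The class of all Borel maps is rich. If $G$ is continuous, the continuous maps and the ReLU networks of unrestricted size are also rich, because $Q_0$ is a limit in probability of uniformly bounded networks. If $P_X$ has finite support, any class that interpolates arbitrary values on that support is rich.

Some assumption of this kind is needed. Take $X,Z\sim N(0,I_d)$, $G=\mathrm{id}$ and $\mathcal Q=\{-\mathrm{id}\}$. Then $Q(X)\sim P_Z$ and $W_1=0$, but $\Wb_1=2\E\|X\|$. So for a small class the objective need not equal the expression
\[
\inf_{Q\in\mathcal Q}\big\{W_1(P_X,P_{G(Q(X))})+W_1(P_{G(Q(X))},P_{G(Z)})\big\}
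\]
with which \citet{chen} identify it. That expression always lies between $W_1$ and $\Wb_1$, so our upper bounds apply to it too.

Let $S$ be the closure of $G(\mathcal Z)$, and let $\mathcal A$ be the set of atoms of $P_X$. Call a random triple $(X,V,Y)$ \emph{admissible} if $X\sim P_X$, $Y\sim P_{G(Z)}$, $V\in S$ almost surely, and $V$ is almost surely constant on $\{X=x\}$ for each $x\in\mathcal A$.

\begin{theorem}\label{thm:exact}
Let $\mathcal Q$ be rich.

\noindent(a). For every norm and every $q$,
\begin{equation}\label{eq:triple}
\Wb_q=\min\big\{\|X-V\|_{L^q}+\|V-Y\|_{L^q}:\ (X,V,Y)\text{ admissible}\big\}.
\end{equation}
In particular $W_q\le\Wb_q$, with equality if $P_X$ has no atom.

\noindent(b). For the Euclidean norm, $\Wb_1=W_1$ if and only if some optimal coupling of $P_X$ and $P_{G(Z)}$ sends each atom $x\in\mathcal A\setminus S$ into a single ray starting at $x$.
\end{theorem}

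The atomless case of (a) is the analogue of the theorem of \citet{patrini}, and its proof uses the same idea of splitting mass. Part (b) takes a simple form when $P_{G(Z)}$ gives no mass to lines. The objective is then tight on a training set exactly when every training point lies in the closure of the range of $G$.

\subsection{The Optimal Constants}

Let $U,U'$ be independent and uniform on the Euclidean unit sphere of $\R^d$, and put $\gamma_{d,q}=\|U-U'\|_{L^q}$ and $\gamma_d=\gamma_{d,1}$. Thus $\gamma_2=4/\pi$ and $\gamma_3=4/3$. For $q\le2$ we have $\gamma_{d,q}\le\sqrt2$, and $\gamma_{d,q}\to\sqrt2$ as $d\to\infty$. Let $p'$ denote the exponent conjugate to $p$. We consider three settings, each with its own constant $c\ge1$:
\[
\begin{array}{llll}
\text{(i)}&\text{Euclidean norm},&1\le q\le2,&c=\gamma_{d,q};\\[2pt]
\text{(ii)}&\ell_1\text{ norm},&q=1,&c=2-1/d;\\[2pt]
\text{(iii)}&\ell_p\text{ norm},\ 1\le p\le\infty,&1\le q<\infty,&c=2^{1-1/s},\quad s=\max\{p,p',q\}.
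\end{array}
\]

\begin{theorem}\label{thm:main}
(a). Let $\mathcal Q$ be rich. In each of (i)--(iii), every $P_X$, $P_Z$ and $G$ satisfy
\begin{equation}\label{eq:main}
W_q\le\Wb_q\le(1+c)\,W_q .
\end{equation}
For $q=1$, every optimal coupling $(X,Y)$ gives the finer bound
\begin{equation}\label{eq:fine}
\Wb_1\le W_1+c\,\E\big[\|X-Y\|\,\one\{X\in\mathcal A\}\big].
\end{equation}
(b). Let $d\ge2$ and $Z\sim N(0,I)$, let $\mathcal Q$ consist of all Borel maps, and let $P_X$ have at least one atom. Consider the supremum of $\Wb_q/W_q$ over ReLU generators with one hidden layer and $W_q>0$. It equals $1+c$ in (i), in (ii), and in (iii) when $s=q$. In the rest of (iii) it tends to $1+c$ as $d\to\infty$, uniformly over such $P_X$.
\end{theorem}

The setting of \citet{chen} is (i) with $q=1$. Since $s=q$ when $p=2$ and $q\ge2$, the Euclidean constant is determined for every order and every $d\ge2$. The factor $3$ from the triangle inequality is asymptotically optimal for $\ell_1$ and $\ell_\infty$, and for no other $\ell_p$ norm.

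The upper bound comes from an inequality for a single atom, placed at the origin. The atom should be spread according to the law of $Y$, but the encoder must choose one reconstruction $y$.

\begin{theorem}\label{thm:point}
In each of (i)--(iii), every random vector $Y$ with $\E\|Y\|^q<\infty$ has a point $y$ in its support such that
\begin{equation}\label{eq:point}
\|y\|^q+c^{1-q}\,\E\|y-Y\|^q\le(1+c)\,\E\|Y\|^q .
\end{equation}
\end{theorem}

In the Euclidean case, averaging over $y$ proves \eqref{eq:point} when $\|Y\|$ is constant. The difficulty is to show that unequal radii cannot do worse. Inversion in the unit sphere supplies a minimal counterexample with two positive weight vectors. Their difference controls the variation of the radii, and their sum then yields a contradiction.

\subsection{Consequences for the Duality Gap}

Let $q=1$. For a generator class $\mathcal G$, the stopping rule of \citet{chen} monitors
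\[
\mathrm{DualGap}(G,Q,f)=\sup_{\bar f\in\mathcal F}L(G,Q,\bar f)-\inf_{\bar G\in\mathcal G,\,\bar Q\in\mathcal Q}L(\bar G,\bar Q,f).
\]

\begin{theorem}\label{thm:dual}
Let $q=1$ in one of (i)--(iii), and let $\mathcal Q$ be rich.

\noindent(a). We have $\sup_f\inf_QL(G,Q,f)=W_1$. Hence
\[
0\le\inf_Q\sup_fL(G,Q,f)-\sup_f\inf_QL(G,Q,f)\le c\,W_1 .
\]
(b). If $\inf_{\bar G,\bar Q}\sup_fL(\bar G,\bar Q,f)=0$, then
\[
W_1\le\inf_{Q,f}\mathrm{DualGap}(G,Q,f)=\Wb_1\le(1+c)W_1 .
\]
\end{theorem}

The constant in (a) is optimal in the sense of Theorem \ref{thm:main}(b). The hypothesis of (b) holds when the classes contain an exact encoder and generator, as \citet{chen} assume. Their theorem says that a small duality gap certifies a good generator. Part (b) adds the converse: a generator with error $W_1$ has certificates whose values come arbitrarily close to $\Wb_1\le(1+c)W_1$.

\section{A Two-Sided Generalization Error Bound}

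Let $P_n$ be the empirical law of a sample $x_1,\dots,x_n$ from $P_X$, and put $\Delta_n=W_q(P_n,P_X)$. Training draws new latent variables at every step, so we regard $\Wb_q(P_n,G)$ as the training error and $W_q(P_X,P_{G(Z)})$ as the test error. Theorem 3 of \citet{chen} bounds the test error in terms of the training error. Theorem \ref{thm:main} supplies the other direction.

\begin{theorem}\label{thm:gen}
In one of (i)--(iii), suppose that $\mathcal Q$ interpolates arbitrary values on the sample.

\noindent(a). Simultaneously for all generators $G$,
\[
W_q(P_X,P_{G(Z)})-\Delta_n\le\Wb_q(P_n,G)\le(1+c)\big\{W_q(P_X,P_{G(Z)})+\Delta_n\big\}.
\]
Consequently, a minimizer $\widehat G$ of $\Wb_q(P_n,\cdot)$ over any class $\mathcal G$ satisfies
\[
W_q(P_X,P_{\widehat G(Z)})\le(1+c)\inf_{G\in\mathcal G}W_q(P_X,P_{G(Z)})+(2+c)\Delta_n .
\]
(b). If the sample points are distinct, then for any $z_1,\dots,z_n\in\mathcal Z$,
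\[
\Wb_q(P_n,G)\le W_q(P_n,P_{G(Z)})+2W_q\Big(\frac1n\sum_i\delta_{G(z_i)},P_{G(Z)}\Big).
\]
(c). Take the Euclidean norm and $q=1$. Let $P_X$ be uniform on the centered ball of radius $\eta<1$. Let $Z\sim N(0,I_d)$ and $G(z)=z/\|z\|$, with $G(0)$ any unit vector. Then $\Wb_1(P_X,G)\le1+\eta$ for Borel encoders, and $\Delta_n\le2\eta$. Nevertheless, every sample satisfies
\[
\Wb_1(P_n,G)\ge1+\sqrt2-\eta-2\sqrt{\log(2n)/d}.
\]
\end{theorem}

By (b), for distinct sample points and a fixed generator, the gap vanishes as $n\to\infty$. It is also zero if $P_Z$ is replaced by one fixed latent sample of size exactly $n$. By (c), the full factor $1+\sqrt2$ can persist for continuous data whenever $\log n=o(d)$, although the population objective is tight and $\Delta_n$ is arbitrarily small.

\section{Conclusion}

With a rich encoder class, the iWGAN objective and the Wasserstein distance are equivalent for all data and all generators. The loss comes entirely from atoms, and a single atom already produces the worst ratio.

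Two questions remain open here. First, outside (i) and (ii) we have not found the exact $\ell_p$ constant in a fixed dimension when $q<\max\{p,p'\}$. Second, an encoder class of limited capacity adds an approximation error to \eqref{eq:main}, and its dependence on the architecture is not addressed by our results.

\appendix
\section*{Appendix}

\subsection*{A. Proof of Theorem \ref{thm:exact}}

(a). Given $Q$ with $J(Q)<\infty$, put $V=G(Q(X))$ and glue on an optimal coupling of $V$ with $Y\sim P_{G(Z)}$. The resulting triple is admissible and has cost $J(Q)$.

Conversely, take an admissible triple of finite cost and $\eta>0$. Choose a sequence $g_j=G(z_j)$ that is dense in $S$. Let $V_m$ be the point nearest to $V$ among $g_1,\dots,g_m$, with ties broken by the smallest index, and let $I_m$ be its index. By dominated convergence, $\|V_m-V\|_{L^q}\le\eta$ for some $m$.

Partition $\R^d\setminus\mathcal A$ into countably many Borel cells of diameter at most $\eta$. Since $P_X$ has no atom in such a cell $C$, we can split $C$ into Borel sets $C_1,\dots,C_m$ with $P_X(C_j)=\PP(X\in C,\ I_m=j)$. Set $Q_0=z_j$ on $C_j$. Regard each atom $x$ as a further cell, and set $Q_0(x)=z_j$, where $j$ is the value of $I_m$ on $\{X=x\}$.

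Fix one point in each cell, and let $\widetilde X$ be the fixed point of the cell containing $X$. Then $(\widetilde X,G(Q_0(X)))$ and $(\widetilde X,V_m)$ have the same law. Therefore
\[
\|X-G(Q_0(X))\|_{L^q}\le\|X-V\|_{L^q}+3\eta,\qquad
W_q(P_{G(Q_0(X))},P_{G(Z)})\le\|V-Y\|_{L^q}+\eta .
\]
Since $J(Q)\le J(Q_0)+2\|G(Q(X))-G(Q_0(X))\|_{L^q}$, richness gives \eqref{eq:triple} with an infimum in place of the minimum.

Along a minimizing sequence of triples, $V$ is bounded in $L^q$. So the joint laws are tight, and for each atom $x$ the values of $V$ on $\{X=x\}$ are bounded. Pass to a subsequence along which the laws converge weakly and these values converge, for every $x\in\mathcal A$, to some $v_x$. By the portmanteau theorem, the limit law gives mass at least $P_X(\{x\})$ to the closed set $\{X=x,\ \|V-v_x\|\le\eta\}$ for every $\eta>0$. It is thus admissible, and it attains the infimum by lower semicontinuity.

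The triangle inequality gives $W_q\le\Wb_q$. If $\mathcal A$ is empty, take an optimal coupling $(X,Y)$ and $V=Y$.

(b). Suppose that $\Wb_1=W_1$. A minimizing triple satisfies
\[
W_1\le\E\|X-Y\|\le\E\|X-V\|+\E\|V-Y\|=W_1 .
\]
So $(X,Y)$ is optimal and $V$ lies on the segment $[X,Y]$ almost surely. For an atom $x\notin S$ we have $v_x\ne x$. Hence, on $\{X=x\}$, $Y$ lies on the ray from $x$ through $v_x$.

Conversely, take an optimal coupling with the stated property. Put $V=Y$ if $X\notin\mathcal A$, and $V=X$ if $X\in\mathcal A\cap S$. For each remaining atom $x$, let $V$ be the point of $S$ on its ray that is nearest to $x$. Since $Y\in S$, this triple is admissible and has $V\in[X,Y]$. Its cost is $W_1$. \qed

\subsection*{B. Proof of Theorem \ref{thm:main}}

(a). We use Theorem \ref{thm:point}, which is proved independently in Appendix C. Let $(X,Y)$ be an optimal coupling. For each atom $x$, apply Theorem \ref{thm:point} to the law of $Y-x$ given $X=x$, and write the resulting point as $v_x-x$. Then $v_x\in S$. Put $V=v_X$ if $X\in\mathcal A$, and $V=Y$ otherwise. This triple is admissible. With $a=\|X-V\|_{L^q}$ and $b=\|V-Y\|_{L^q}$, summing \eqref{eq:point} over the atoms gives
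\[
a^q+c^{1-q}b^q\le W_q^q+c\,\E\big[\|X-Y\|^q\one\{X\in\mathcal A\}\big]\le(1+c)W_q^q .
\]
For $q=1$ this proves \eqref{eq:fine}. In general, Theorem \ref{thm:exact} and H\"older's inequality give
\[
\Wb_q\le a+b\le(1+c)^{1-1/q}\big(a^q+c^{1-q}b^q\big)^{1/q}\le(1+c)W_q .
\]

(b). The lower bounds all come from the following lemma, which holds for any norm.

\begin{lemma}\label{lem:lower}
Under the hypotheses of Theorem \ref{thm:main}(b), let $U$ be a random unit vector such that $\|u-U\|_{L^q}=\gamma>0$ for every $u$ in its support. Then the supremum of $\Wb_q/W_q$ is at least $1+\gamma$.
\end{lemma}

\begin{proof}
Translate so that $\kappa=P_X(\{0\})>0$. Note that $\gamma\le2$. The set
\[
\Omega=\{y:\ \|y\|+\|y-U\|_{L^q}<1+\gamma\}
\]
is open and convex. It contains $0$, lies in the ball of radius $3$, and misses the support of $U$. For $\varepsilon>0$, take $U$ independent of $X$, and put $Y_\varepsilon=\varepsilon U$ if $X\in\varepsilon\Omega$ and $Y_\varepsilon=X$ otherwise. The law $\nu_\varepsilon$ of $Y_\varepsilon$ is carried by $F=\R^d\setminus\varepsilon\Omega$.

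The outward radial ray from any point of $F$ stays in $F$. Since $d\ge2$, any two points of $F$ are therefore joined by a polygonal path in $F$. Approximate $\nu_\varepsilon$ by a finitely supported law on $F$, and realize that law as a step function of the first coordinate of $Z$. Replace each jump by a polygonal path in $F$, traversed during a sufficiently short interval. This gives a generator $G$ with
\[
G(\mathcal Z)\subset F,\qquad W_q(P_{G(Z)},\nu_\varepsilon)\le\varepsilon^2 .
\]
It is a continuous piecewise linear function of one variable with finitely many pieces, and so a ReLU network with one hidden layer.

Let $\beta_\varepsilon=\PP(0<\|X\|\le7\varepsilon)$, which tends to $0$ with $\varepsilon$. The coupling $(X,Y_\varepsilon)$ gives
\begin{equation}\label{eq:small}
W_q\le\kappa^{1/q}\varepsilon+4\varepsilon\beta_\varepsilon^{1/q}+\varepsilon^2 .
\end{equation}
Also $W_q>0$, because $0\notin F$.

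Now take any encoder $Q$, and put $V=G(Q(X))$ and $v=G(Q(0))\in F$. Then $\|X-V\|_{L^q}\ge\kappa^{1/q}\|v\|$. If $\|v\|>3\varepsilon$, this already gives $J(Q)\ge(1+\gamma)\kappa^{1/q}\varepsilon$.

Otherwise let $\phi(y)=((4\varepsilon)^q-\|y-v\|^q)_+$. We have $\|\varepsilon U-v\|\le4\varepsilon$, and $\phi(Y_\varepsilon)=0$ when $\|X\|>7\varepsilon$. Every coupling of $V$ with $Y\sim\nu_\varepsilon$ thus satisfies
\begin{align*}
\E\|V-Y\|^q&\ge\E\big[\{(4\varepsilon)^q-\phi(Y)\}\one\{V=v\}\big]\ge\kappa(4\varepsilon)^q-\E\phi(Y_\varepsilon)\\
&\ge\kappa\,\E\|v-\varepsilon U\|^q-(4\varepsilon)^q\beta_\varepsilon .
\end{align*}
Since $v\notin\varepsilon\Omega$, it follows that
\[
J(Q)\ge\kappa^{1/q}\big(\|v\|+\|v-\varepsilon U\|_{L^q}\big)-4\varepsilon\beta_\varepsilon^{1/q}-\varepsilon^2
\ge(1+\gamma)\kappa^{1/q}\varepsilon-o(\varepsilon),
\]
uniformly in $Q$. Compare with \eqref{eq:small} and let $\varepsilon\to0$.
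\end{proof}

By symmetry, each of the following laws satisfies the hypothesis of Lemma \ref{lem:lower}.
\begin{itemize}
\item The uniform law on the Euclidean sphere has $\gamma=\gamma_{d,q}$. This settles (i).
\item The uniform law on two opposite unit vectors has $\gamma=2^{1-1/q}$. This settles (iii) when $s=q$.
\item The uniform law on $\{\pm e_1,\dots,\pm e_d\}$ has $\gamma^q=\{(2d-2)2^{q/p}+2^q\}/(2d)$. For $p=q=1$ this gives $\gamma=2-1/d$, which settles (ii). In general $\gamma\to2^{1-1/p'}$, which settles (iii) when $s=p'$.
\item The uniform law on $d^{-1/p}\{-1,1\}^d$ has $\gamma\to2^{1-1/p}$ by the law of large numbers. This settles (iii) when $s=p$. \qed
\end{itemize}

\subsection*{C. Proof of Theorem \ref{thm:point}}

It suffices to treat finitely supported $Y$. Indeed, a general $Y$ is an $L^q$ limit of finitely valued vectors with values in its support. The corresponding points $y$ are bounded by \eqref{eq:point}, and any of their limit points satisfies \eqref{eq:point} for $Y$.

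If $0$ is in the support, then $y=0$ works because $c\ge1$. So assume that $Y$ takes nonzero values $y_1,\dots,y_n$ with probabilities $\nu_i>0$. Write $r_i=\|y_i\|$ and $u_i=y_i/r_i$.

\subsubsection*{C.1. The Euclidean norm}

Put $\Gamma=c^q$ and $\alpha=c^{q-1}$. We use the theorem of \citet{schoenberg} that, for $0<q\le2$,
\begin{equation}\label{eq:neg}
\iint\|y-y'\|^q\,d\mu(y)\,d\mu(y')\le0
\end{equation}
for every compactly supported signed measure $\mu$ of total mass zero. Apply this to $\sum_im_i\delta_{u_i}$ minus the uniform measure of the same mass on the sphere. This gives the inequality of \citet{bjorck}: for $m_i\ge0$ and unit vectors $u_i$,
\begin{equation}\label{eq:sphere}
\sum_{i,j}m_im_j\|u_i-u_j\|^q\le\Gamma\Big(\sum_im_i\Big)^2 .
\end{equation}
Two opposite points show that $\Gamma\ge1$. Hence $\alpha\ge1$ and $C:=2\alpha+\Gamma\ge3$.

For a finite set of nonzero points, define
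\[
R_i=r_i^q,\qquad D_{ij}=\|y_i-y_j\|^q,\qquad K_{ij}=D_{ij}+\alpha(R_i+R_j).
\]
Multiply \eqref{eq:point} by $\alpha$ and add $\alpha\,\nu^\top R$ to both sides. It becomes $\min_i(K\nu)_i\le C\,\nu^\top R$. Call a set \emph{bad} if this fails for some probability vector $\nu$. Suppose that bad sets exist, and take one with the least number $n$ of points. A single point is not bad, so $n\ge2$.

\medskip\noindent{\bf Step 1: two positive weight vectors.}
The inverted points $y_i^*=y_i/r_i^2$ satisfy $\|y_i^*-y_j^*\|=\|y_i-y_j\|/(r_ir_j)$. Thus $R_i^*=1/R_i$ and $K^*_{ij}=K_{ij}/(R_iR_j)$.

Let $\sigma$ maximize $\sigma^\top K^*\sigma$ over probability vectors, and let $I>0$ be the maximum. The first order conditions give $(K^*\sigma)_i\le I$, with equality where $\sigma_i>0$. So $b_i=\sigma_i/(IR_i)$ satisfies $(Kb)_i\le R_i$, with equality at the same indices. If $\nu$ witnesses badness, then
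\[
\nu^\top R\ge\nu^\top Kb>C\,(\nu^\top R)\,\one^\top b .
\]
Hence $\one^\top b<1/C$, which says that $I>C\,\sigma^\top R^*$. The points $y_i^*$ with $\sigma_i>0$ therefore form a bad set. By minimality, every $\sigma_i$ is positive. Thus $b$ has positive entries and $Kb=R$.

The inverted set is itself a bad set of $n$ points. The same argument gives a positive vector $b^*$ with $K^*b^*=R^*$. Put $a_i=b_i^*/R_i$. We now have positive vectors $a,b$ with
\begin{equation}\label{eq:ab}
Ka=\one,\qquad Kb=R,\qquad a^\top R=\one^\top b=:1/\rho,\qquad\rho>C .
\end{equation}

\medskip\noindent{\bf Step 2: normalization.}
A dilation that multiplies $R$ by $\lambda$ multiplies $K$ by $\lambda$ and divides $a$ by $\lambda$. It leaves $b$ and $\rho$ unchanged. We may therefore assume that $\one^\top a=b^\top R$. Set
\[
\omega_i=\frac{1+R_i}2,\qquad t_i=\frac{R_i-1}{R_i+1},\qquad k_{ij}=\frac{D_{ij}}{\omega_i\omega_j}.
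\]
Then $1/\omega_i=1-t_i$ and $R_i/\omega_i=1+t_i$. Consequently
\begin{equation}\label{eq:ident}
\widehat K_{ij}:=\frac{K_{ij}}{\omega_i\omega_j}=k_{ij}+2\alpha(1-t_it_j),\qquad
\frac{R_i-R_j}{\omega_i\omega_j}=2(t_i-t_j).
\end{equation}
We have $a^\top\omega=b^\top\omega=:1/\Lambda$. So $A_i=\Lambda a_i\omega_i$ and $B_i=\Lambda b_i\omega_i$ are probability vectors, and
\[
\widehat KA=\Lambda(\one-t),\qquad\widehat KB=\Lambda(\one+t).
\]
Let $\epsilon=A^\top t\in(-1,1)$. By \eqref{eq:ab}, $A^\top(\one+t)=\Lambda/\rho=B^\top(\one-t)$. Hence $B^\top t=-\epsilon$ and $\Lambda=\rho(1+\epsilon)$.

Put $M=(A+B)/2$ and $H=(A-B)/2$. Then $\one^\top M=1$, $t^\top M=0$, $\one^\top H=0$ and $t^\top H=\epsilon$. By \eqref{eq:ident},
\begin{equation}\label{eq:MH}
kM=(\Lambda-2\alpha)\one,\qquad kH=-\Lambda_1t,\qquad\Lambda_1=\rho+(\rho-2\alpha)\epsilon .
\end{equation}
Here $\Lambda_1>0$, because $0<\rho-2\alpha<\rho$ and $|\epsilon|<1$.

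\medskip\noindent{\bf Step 3: control of the radii.}
We claim that $x^\top kx\le0$ whenever $\one^\top x=0$. We have $M^\top kM>0$, and $x^\top kM=0$ by \eqref{eq:MH}. If $x^\top kx>0$, then $k$ is positive definite on the plane spanned by $M$ and $x$. This plane meets the hyperplane $\{h:\sum_ih_i/\omega_i=0\}$ in a nonzero vector. But $k$ is nonpositive on that hyperplane by \eqref{eq:neg}. This proves the claim.

In particular $\Lambda_1\epsilon=-H^\top kH\ge0$. So $\epsilon\ge0$ and $\Lambda_1\ge\rho$. Apply the Cauchy--Schwarz inequality for $-k$ to the zero-sum vectors $H$ and $e_i-e_j$. It gives $\Lambda_1^2(t_i-t_j)^2\le\Lambda_1\epsilon\cdot2k_{ij}$, and therefore
\begin{equation}\label{eq:cs}
(t_i-t_j)^2\le\frac{2\epsilon}{\rho}\,k_{ij}.
\end{equation}

\medskip\noindent{\bf Step 4: comparison with the sphere.}
For $0<x\le1$ and $1\le q\le2$, concavity and the weighted AM--GM inequality give
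\[
(1-x)(1+x)^{q-1}\le(1-x)\{1+(q-1)x\}=1-(2-q)x-(q-1)x^2\le1-x^q .
\]
By homogeneity, $|r_i-r_j|(r_i+r_j)^{q-1}\le|R_i-R_j|$.

Fix $i\ne j$, and put $\delta=\|y_i-y_j\|$ and $\delta_0=\sqrt{r_ir_j}\,\|u_i-u_j\|$. Then $\delta^2=\delta_0^2+(r_i-r_j)^2$ and $\delta_0\le\delta\le r_i+r_j$. Since $\delta_0^q\ge\delta_0^2\delta^{q-2}$,
\[
\delta^q(\delta^q-\delta_0^q)\le\delta^{2q-2}(r_i-r_j)^2\le(R_i-R_j)^2 .
\]
Divide by $(\omega_i\omega_j)^2$ and put $w_i=\sqrt{R_i}/\omega_i\le1$. By \eqref{eq:ident} and \eqref{eq:cs},
\[
k_{ij}\big(k_{ij}-w_iw_j\|u_i-u_j\|^q\big)\le4(t_i-t_j)^2\le\frac{8\epsilon}\rho\,k_{ij}.
\]
Thus $k_{ij}\le w_iw_j\|u_i-u_j\|^q+8\epsilon/\rho$, and this also holds for $i=j$. Average with the weights $M_iM_j$, and use \eqref{eq:MH} and \eqref{eq:sphere}:
\[
\rho(1+\epsilon)-2\alpha=M^\top kM\le\Gamma+8\epsilon/\rho .
\]
Since $\rho>3$ and $\epsilon\ge0$, we have $8\epsilon/\rho\le\rho\epsilon$. Hence $\rho\le2\alpha+\Gamma=C$, contradicting \eqref{eq:ab}. \qed

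\subsubsection*{C.2. The $\ell_1$ norm}

Replace each coordinate by its positive and negative parts. This preserves $\ell_1$ norms and distances, so we may assume that $Y$ takes values in $[0,\infty)^N$ with $N=2d$. Write $Y^j$ for its $j$th coordinate and $F_j$ for the distribution function of $Y^j$. Put $\phi_j(a)=\E(a-Y^j)_+=\int_0^aF_j$. For $y$ in the support,
\[
\|y\|+\E\|y-Y\|-\E\|Y\|=2\sum_j\phi_j(y^j).
\]
Let $\mu$ be the minimum of $\sum_j\phi_j(y^j)$ over the support. Since $c=2(1-1/N)$, we must show that $\mu\le(1-1/N)\E\|Y\|$. We may assume that $\mu>0$.

Let $a_j$ be the least value of $Y^j$. Then $\phi_j$ is an increasing piecewise linear bijection from $[a_j,\infty)$ to $[0,\infty)$. For $z>0$, set
\[
h_j(z)=\PP(\phi_j(Y^j)>z)=1-F_j(\phi_j^{-1}(z))<1 .
\]
The substitution $z=\phi_j(a)$ gives
\[
\E Y^j\ge\int_{a_j}^\infty(1-F_j(a))\,da=\int_0^\infty\frac{h_j(z)}{1-h_j(z)}\,dz .
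\]
By the definition of $\mu$, we have $\sum_j\min\{\phi_j(Y^j),\mu\}\ge\mu$ almost surely. Taking expectations gives $\sum_j\int_0^\mu h_j\ge\mu$. So the mean of $h_j(z)$ over $j\le N$ and $z\in(0,\mu)$ is at least $1/N$. The function $h/(1-h)$ is increasing and convex, and Jensen's inequality yields
\[
\E\|Y\|\ge\sum_j\int_0^\mu\frac{h_j(z)}{1-h_j(z)}\,dz\ge\frac{N\mu}{N-1}.
\]
This is the required bound. \qed

\subsubsection*{C.3. The $\ell_p$ norms}

If $s=\infty$, then $c=2$. A point $y$ of least norm in the support has $\|y-Y\|\le2\|Y\|$, and \eqref{eq:point} follows. So let $s<\infty$ and $\theta=2/s\in(0,1]$.

We use the Riesz--Thorin theorem for mixed norms \citep{benedek} in the following form. Let $T$ be a linear map between spaces of $\mathbb C^d$-valued functions on two finite sets with positive weights. Suppose that $T$ has norm at most $N_0$ from $L^{q_0}(\ell_{p_0})$ to $L^{q_0}(\ell_{p_0})$, where $p_0,q_0\in[1,\infty]$, and at most $N_1$ from $L^2(\ell_2)$ to $L^2(\ell_2)$. Then it has norm at most $N_0^{1-\theta}N_1^\theta$ from $L^{q_\theta}(\ell_{p_\theta})$ to $L^{q_\theta}(\ell_{p_\theta})$, where
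\[
\frac1{p_\theta}=\frac{1-\theta}{p_0}+\frac\theta2,\qquad\frac1{q_\theta}=\frac{1-\theta}{q_0}+\frac\theta2 .
\]
These reciprocals cover the interval $[1/s,1-1/s]$, which contains $1/p$. Fix $p_0$ with $p_\theta=p$.

It suffices to find a random point $Y'$ of the support, independent of $Y$, such that
\begin{equation}\label{eq:two}
\E\|Y'\|^q\le\E\|Y\|^q,\qquad\E\|Y'-Y\|^q\le c^q\,\E\|Y\|^q ,
\end{equation}
because \eqref{eq:point} then holds on average.

\medskip\noindent{\bf The case $q\ge2$.} Let $Y'$ be a copy of $Y$. Consider the map $(v_i)\mapsto(v_i-v_j)$, with weights $\nu_i$ and $\nu_i\nu_j$. It has norm at most $2$ for all exponents, and at most $\sqrt2$ on $L^2(\ell_2)$. Since $2\le q\le s$, we can choose $q_0$ with $q_\theta=q$. The norm on $L^q(\ell_p)$ is then at most $2^{1-\theta/2}=c$. This gives \eqref{eq:two}; the argument is the classical one of \citet{wells}.

\medskip\noindent{\bf The case $q<2$.} Put
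\[
m_i=\nu_ir_i^{q-2},\qquad\bar m=\sum_im_i,\qquad\tau=\sum_im_ir_i^2=\E\|Y\|^q ,
\]
and let $Y'=y_i$ with probability $m_i/\bar m$. Since $r^{q-2}$ decreases and $r^q$ increases in $r$, Chebyshev's association inequality gives the first part of \eqref{eq:two}.

For the second part, consider
\[
(Tv)_{ij}=\frac{r_iv_i-r_jv_j}{r_i+r_j},
\]
with input weights $2\bar m\,m_ir_i^2$ and output weights $\pi_{ij}=m_im_j(r_i+r_j)^2$. This map is a contraction on $L^\infty(\ell_{p_0})$. It is also a contraction on $L^2(\ell_2)$, because
\[
\sum_{i,j}m_im_j\|r_iv_i-r_jv_j\|_2^2=2\bar m\sum_im_ir_i^2\|v_i\|_2^2-2\Big\|\sum_im_ir_iv_i\Big\|_2^2 .
\]
Hence it is a contraction on $L^s(\ell_p)$. Take $v_i=u_i$ and write $x_{ij}=\|y_i-y_j\|/(r_i+r_j)$. We obtain $\sum\pi_{ij}x_{ij}^s\le2\bar m\tau$. Also $\sum\pi_{ij}\le4\bar m\tau$. By the concavity of $r^{2-q}$ and H\"older's inequality,
\begin{align*}
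\bar m\,\E\|Y'-Y\|^q&=\sum_{i,j}m_im_j\,\frac{r_i^{2-q}+r_j^{2-q}}2\,(r_i+r_j)^qx_{ij}^q
\le2^{q-2}\sum_{i,j}\pi_{ij}x_{ij}^q\\
&\le2^{q-2}(4\bar m\tau)^{1-q/s}(2\bar m\tau)^{q/s}=c^q\,\bar m\tau .
\end{align*}
This proves \eqref{eq:two}. \qed

\subsection*{D. Proof of Theorem \ref{thm:dual}}

(a). Since $f$ is $1$-Lipschitz, $L(G,Q,f)\ge\E f(X)-\E f(G(Z))$ for every $Q$. Hence $\sup_f\inf_QL\ge W_1$.

For the reverse inequality, fix $f$, an optimal coupling $(X,Y)$, and a sequence $g_j=G(z_j)$ that is dense in $S$. Encode $x$ by the first $z_j$, $j\le m$, that minimizes $\|x-g_j\|+f(g_j)$. Richness and dominated convergence as $m\to\infty$ give
\[
\inf_QL(G,Q,f)\le\E\inf_{v\in S}\{\|X-v\|+f(v)\}-\E f(Y)\le\E\|X-Y\|=W_1 .
\]
The bound on the difference now follows from Theorem \ref{thm:main}.

(b). By hypothesis, $\inf_{\bar G,\bar Q}L(\bar G,\bar Q,f)\le0$ for each $f$. Hence $\mathrm{DualGap}(G,Q,f)\ge\sup_{\bar f}L(G,Q,\bar f)$. Equality holds for $f=0$, since $L(\bar G,\bar Q,0)\ge0$. Take the infimum over $Q$ and apply Theorem \ref{thm:main}. \qed

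\subsection*{E. Proof of Theorem \ref{thm:gen}}

(a). Apply \eqref{eq:main} to $P_n$, and use $|W_q(P_n,P_{G(Z)})-W_q(P_X,P_{G(Z)})|\le\Delta_n$. For the last assertion, combine the lower bound for $\widehat G$ with the upper bound for $G\in\mathcal G$.

(b). Let $\nu_n=n^{-1}\sum_i\delta_{G(z_i)}$. By Birkhoff's theorem, some permutation $\sigma$ gives an optimal coupling of $P_n$ and $\nu_n$. An encoder with $Q(x_i)=z_{\sigma(i)}$ has $J(Q)=W_q(P_n,\nu_n)+W_q(\nu_n,P_{G(Z)})$. Apply the triangle inequality to the first term.

(c). The bound $\Wb_1(P_X,G)=W_1\le1+\eta$ follows from Theorem \ref{thm:exact}(a), and $\Delta_n$ is at most the diameter of the ball.

For any encoder, the points $v_i=G(Q(x_i))$ are unit vectors. So the reconstruction error is at least $1-\eta$. The vector $U=G(Z)$ is uniform on the sphere, and the second term of $J(Q)$ is at least
\[
\E\min_i\|U-v_i\|=\E\min_i\sqrt{2-2\langle U,v_i\rangle}\ge\sqrt2\Big(1-\E\max_i|\langle U,v_i\rangle|\Big).
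\]
Each $\langle U,v_i\rangle$ satisfies $\E e^{\lambda\langle U,v_i\rangle}\le e^{\lambda^2/(2d)}$. The standard maximal inequality bounds the last expectation by $\sqrt{2\log(2n)/d}$. \qed

\end{document}
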